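# Learner-aware Teaching: A Short Proof of Convergence under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschiatschek, Ghosh, Haug, Devidze and Singla showed that a line-search teacher can guide an inverse reinforcement learner to near-optimal reward without knowing the learner's constraints. We prove their theorem in a few lines by following a single coordinate. While the learner remains $\varepsilon$-suboptimal, every round brings it $\varepsilon\alpha_{\min}/D$ closer to its optimum, and it starts at most $D$ away. The argument removes the logarithm from the original bound. A short scalar calculation then gives the best possible constant. Both improved rates also follow from known results on the proximal point method; our contribution is the proof.

## 1 Introduction

In inverse reinforcement learning (IRL), a learner acquires a policy by matching the feature expectations of demonstrations [2]. A learner with constraints of its own may be unable to do so. A delivery robot that must avoid stairs, for instance, can only approximate a route that uses them, and its closest approximation may earn little reward.

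Tschiatschek et al. [1] modeled this situation and proposed the teacher AdAware-Lin, which repeatedly demonstrates an improved version of the learner's current behavior. Their main convergence result [1, Theorem 3] states that the learner's reward rises monotonically and comes within $2\varepsilon$ of its best feasible value in $O\big(\frac{D^2}{\varepsilon\alpha_{\min}}\log\frac D\varepsilon\big)$ rounds. Here $D$ is the diameter of the set of feature expectations and $\alpha_{\min}$ is the smallest step size.

Their proof bounds the reward gained in each round. It uses an auxiliary right triangle, a comparison of slopes, two case distinctions, a count of exceptional rounds, and a differential equation. We measure progress by distance instead, using the fact that *the learner moves closer to every feasible point that is better than the one it arrives at*. Applied to the optimum, this gives the rate. Applied to the point the learner has just left, it gives monotonicity.

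The paper contributes the following:

I. We prove the full theorem from one inequality, with the bound $\lceil D^2/(\varepsilon\alpha_{\min})\rceil$ and accuracy $\varepsilon$. The proof uses only the definition of a nearest point and the Cauchy–Schwarz inequality (Section 4.1).

II. From the same inequality we obtain the exact worst case, $\lceil D^2/(4\varepsilon\alpha_{\min})\rceil$. This also gives a short proof of the sharp proximal point bound of Taylor, Hendrickx and Glineur [6] (Section 4.2).

Section 5 compares these proofs with those available from convex optimization.

## 2 Problem Setting

**Environment.** We use the model of [1]. A finite Markov decision process (MDP) has discount factor $\gamma\in(0,1)$ and reward features $\phi_r(s)\in[0,1]^{d_r}$. A policy $\pi$ has feature expectations $\mu_r(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\phi_r(s_t)$, and $\Omega_r$ is the set of all such vectors. Feature expectations $x$ earn the reward $R(x)=\langle w,x\rangle$, where $\|w\|_1\le1$. Only the teacher knows $w$.

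**Basic definitions.** We write $\|\cdot\|$ for the Euclidean norm and set $D=\operatorname{diam}\Omega_r$. As in [1, Section 5], each agent observes the other's feature expectations exactly.

## 3 Learner Model

The learner accepts only policies that satisfy finitely many convex constraints on the expectations of some preference features. Let $K\subseteq\Omega_r$ be the set of reward feature expectations of these policies, assumed nonempty. This set is called $\Omega_r^{\mathsf L}$ in [1]. It is compact and convex, because the discounted state-action frequencies of a finite MDP form a compact convex polytope [3].

Given demonstrations with feature expectations $z$, the learner adopts a policy with feature expectations $\operatorname{Proj}_K(z)$, the point of $K$ nearest to $z$.

Fix a maximizer $x^*$ of $R$ on $K$, and put $\overline R_{\mathsf L}=R(x^*)$. The *gap* of $x\in K$ is $\overline R_{\mathsf L}-R(x)$. This is the definition of $\overline R_{\mathsf L}$ in [1, Proposition 1]. The maximum over $\Omega_r$ in the main text of [1] is a misprint, since the learner cannot leave $K$.

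## 4 Learner-aware Teaching under Unknown Constraints

The teacher does not know $K$. In round $i=0,1,2,\dots$ it demonstrates some $z_i\in\Omega_r$ and observes the response $x_i=\operatorname{Proj}_K(z_i)$. The first demonstration is arbitrary. After that, AdAware-Lin searches for a demonstration of the form $z_{i+1}=x_i+\alpha_iw$ with $\alpha_i>0$. When the search succeeds, we have

$$x_{i+1}=\operatorname{Proj}_K(x_i+\alpha_iw),$$

and we say that the teacher makes a *line step* of size $\alpha_i$ from $x_i$.

### 4.1 Convergence of the Line-search Teacher: AdAware-Lin

**Theorem 1.** *Let $\varepsilon,\alpha_{\min}>0$. Suppose that the teacher makes a line step of size $\alpha_i\ge\alpha_{\min}$ whenever the gap of $x_i$ exceeds $\varepsilon$. Then:*

*(i) Every line step satisfies $R(x_{i+1})>R(x_i)$, unless $x_i$ is already optimal in $K$, in which case $x_{i+1}=x_i$.*

*(ii) There is an index $i\le\big\lceil D^2/(\varepsilon\alpha_{\min})\big\rceil$ with $R(x_i)\ge\overline R_{\mathsf L}-\varepsilon$.*

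The proof is in Appendix B. By (i), the guarantee in (ii) persists for as long as the search keeps succeeding.

Theorem 1 contains [1, Theorem 3]. If the initial gap is below $2\varepsilon$, that theorem requires no step. Otherwise $2\varepsilon\le\|w\|D\le D$, and $\alpha_{\min}\|w\|\le\|z_1-x_0\|\le D$. Hence both $D/\varepsilon$ and $D^2/(\varepsilon\alpha_{\min})$ are at least $2$, and the bound in (ii) is $O\big(\frac{D^2}{\varepsilon\alpha_{\min}}\log\frac D\varepsilon\big)$.

### 4.2 The Exact Number of Teaching Rounds

The next result is not needed for Theorem 1. Its inequality is an instance of [6, Theorem 4.1], which we prove afresh.

**Theorem 2.** *After $n\ge1$ consecutive line steps from $x_0$,*

$$\overline R_{\mathsf L}-R(x_n)\le\frac{\|x^*-x_0\|^2}{4(\alpha_0+\dots+\alpha_{n-1})}.$$

*Consequently, the bound in Theorem 1(ii) can be replaced by $\lceil D^2/(4\varepsilon\alpha_{\min})\rceil$. Whenever $\varepsilon\le D/2$ and $\alpha_{\min}\le D^2/(4\varepsilon)$, some instance satisfying the hypothesis of Theorem 1 needs exactly this many steps.*

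The proof is in Appendix C.

## 5 Related Work

The model, the teacher and the convergence theorem are due to [1]. We know of no later proof written for this theorem. However, a line step is a projected gradient step for a linear objective, and therefore also a proximal point step. General convergence proofs thus apply, and they are the stronger point of comparison.

The shortest of these that we know is the classical argument of Güler [4]; see also [5, Theorem 10.21]. It starts from the optimality condition for the projection and applies the three-point identity for squared distances to obtain

$$2\alpha_i\big(R(y)-R(x_{i+1})\big)\le\|y-x_i\|^2-\|y-x_{i+1}\|^2-\|x_{i+1}-x_i\|^2\qquad(y\in K).$$

It then telescopes the squares, which already removes the logarithm. We start from the same optimality condition, but read it along one unit vector, so neither the identity nor the quadratic potential is needed. Our Proposition 1 could also be deduced from the display above by the triangle inequality, and we claim only the direct route and its use. For Theorem 1 alone, the saving over the classical argument is modest, since that argument is itself short.

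The saving is larger for the sharp bound, which the classical argument misses by a factor of two. Taylor et al. [6] obtained it through semidefinite performance estimation, and Teboulle and Vaisbourd [7] gave an elementary analysis for the proximal gradient method. Recently, Berg Thomsen et al. [8] gave a short proof using a potential found by a semidefinite search. Condat and Richtárik [9] used a Moreau envelope with a varying parameter and a sum-of-squares identity. These works also prove results that we do not address. For the bound in question, our proof needs no multipliers, auxiliary proximal points, or vector sum-of-squares identity.

Two geometric ideas are close to ours. Daniilidis et al. [10] showed that proximal sequences are self-contracted, using the qualitative fact that a step approaches all points with better objective value; see also [11]. Proposition 1 is a quantitative form of that fact. In Appendix C we use that the ratio of gap to distance never increases. This can also be read off from the one-step estimate of Gruntkowska et al. [12, Theorem 8.1(iv)] for the ball-proximal method.

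## 6 Conclusions and Outlook

The monotonicity of AdAware-Lin, its convergence rate, and the optimal constant all follow from one inequality about distances. Like [1], we assume that the line search succeeds until the target accuracy is reached. It would be useful to have guarantees for rounds in which the search fails, and for learners with soft constraints.

## A List of Appendices

- Appendix B proves the convergence theorem (Section 4.1).
- Appendix C proves the sharp bound and gives a matching example (Section 4.2).

## B Details for the Convergence of AdAware-Lin (Section 4.1)

**Proposition 1.** *Let $x'=\operatorname{Proj}_K(x+\alpha w)$. Every $y\in K$ other than $x'$ satisfies*

$$\|y-x'\|\;\le\;\|y-x\|-\alpha\,\frac{R(y)-R(x')}{\|y-x'\|}.\tag{1}$$

*Proof of Proposition 1.* Put $z=x+\alpha w$, and let $u$ be the unit vector pointing from $x'$ to $y$. Then $\langle u,z-x'\rangle\le0$, since otherwise a small move from $x'$ towards $y$, which stays in $K$, would bring us nearer to $z$. Hence

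$$\|y-x'\|=\langle u,y-x'\rangle\le\langle u,y-z\rangle\le\|y-x\|-\alpha\langle u,w\rangle,$$

which is (1). ∎

*Proof of Theorem 1.* (i) If $x_{i+1}\ne x_i$, then (1) with $y=x_i$ forces $R(x_i)<R(x_{i+1})$. If $x_{i+1}=x_i$, then (1) says that no $y\in K$ has a larger reward than $x_i$.

(ii) Suppose that $x_0,\dots,x_n$ all have gap greater than $\varepsilon$. By (1) with $y=x^*$, each of the first $n$ steps shortens the distance to $x^*$ by more than $\alpha_{\min}\varepsilon/D$. This distance is initially at most $D$, so $n<D^2/(\varepsilon\alpha_{\min})$. ∎

*Remark.* The binary search in [1] finds $z_{i+1}$ only up to a tolerance. If $\|z-x-\alpha w\|\le\eta$ and $x'=\operatorname{Proj}_K(z)$, the same proof gives (1) with $\eta$ added on the right. For $\eta\le\varepsilon\alpha_{\min}/(2D)$, part (ii) therefore holds with the bound $\lceil2D^2/(\varepsilon\alpha_{\min})\rceil$.

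## C Details for the Exact Number of Rounds (Section 4.2)

*Proof of Theorem 2.* **Upper bound.** Let $g_i$ be the gap of $x_i$, and let $\rho_i=\|x^*-x_i\|$. We may assume $g_n>0$. The proof of Theorem 1(i) applies to every line step, so $g_0,\dots,g_n$ are all positive, and so are the ratios $s_i=g_i/\rho_i$. For $i<n$, inequality (1) with $y=x^*$ reads

$$\rho_i-\rho_{i+1}\ge\alpha_is_{i+1}>0.\tag{2}$$

In particular $x_{i+1}\neq x_i$. Applying in turn (1) with $y=x_i$, the triangle inequality, and (2), we get

$$g_i-g_{i+1}\ge\frac{\|x_i-x_{i+1}\|^2}{\alpha_i}\ge\frac{(\rho_i-\rho_{i+1})^2}{\alpha_i}\ge s_{i+1}(\rho_i-\rho_{i+1}).$$

Adding $g_{i+1}=s_{i+1}\rho_{i+1}$ gives $g_i\ge s_{i+1}\rho_i$, that is, $s_i\ge s_{i+1}$. We may therefore replace $s_{i+1}$ by $s_n$ in (2). Summing over $i$ and multiplying by $\rho_n$ yields

$$(\alpha_0+\dots+\alpha_{n-1})\,g_n\le\rho_n(\rho_0-\rho_n)\le\rho_0^2/4 .$$

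Under the hypothesis of Theorem 1, it follows that $g_0,\dots,g_n$ can all exceed $\varepsilon$ only if $n<D^2/(4\varepsilon\alpha_{\min})$.

**Matching example.** Take states and actions $\{0,1\}$, where action $a$ leads to state $a$ and the initial state is $0$. Let $\phi_r(s)=s$, $\gamma=D/(1+D)$ and $w=2\varepsilon/D\le1$, and give the learner no constraints. Playing action $1$ with probability $p$ has feature expectation $pD$, so $K=\Omega_r=[0,D]$.

The gap of $x$ is $2\varepsilon(1-x/D)$, which exceeds $\varepsilon$ exactly when $x<D/2$. From any such point a line step of size $\alpha_{\min}$ is available, because $\alpha_{\min}w\le D/2$. A teacher who starts at $z_0=0$ and takes these steps produces $x_i=2i\varepsilon\alpha_{\min}/D$. The gap is first at most $\varepsilon$ at $i=\lceil D^2/(4\varepsilon\alpha_{\min})\rceil$. ∎

*Remark.* The upper bound used the update rule only through (1). Let $f$ be any closed proper convex function with a minimizer, and put $R=-f$ and $K=\operatorname{dom}f$. If $x'$ minimizes $f+\|\cdot-x\|^2/(2\alpha)$, then $(x-x')/\alpha$ is a subgradient of $f$ at $x'$. With $u$ as in Proposition 1, this gives

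$$\alpha\,\frac{R(y)-R(x')}{\|y-x'\|}\le\langle u,x'-x\rangle\le\|y-x\|-\|y-x'\|,$$

which is (1) again. The same argument thus proves the bound $f(x_n)-\min f\le\|x^*-x_0\|^2/(4\sum_{i<n}\alpha_i)$ of [6] for the proximal point method, with arbitrary positive step sizes and any $x_0\in\operatorname{dom}f$.
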